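# Smooth Deep Regression Ensembles Are Universal for Invariant Low-Degree Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deep regression ensemble (DRE) is a network whose blocks are ridge regressions of the label on random features. Each block is fitted once, with no feedback from later layers. Didisheim, Kelly and Malamud found empirically that one such architecture competes with backpropagation across data sets. We prove a form of this universality. For every $D$ there is a single DRE, of depth $O(\log D)$ and polynomial size, that on every bounded distribution predicts as well as the best rotation-invariant polynomial of degree $D$ in the test point and the sample moments, with polynomially bounded coefficients. The excess risk is $O(m^{-1/2})$ for $m$ validation points, in any dimension. As a consequence, DRE matches a bounded number of gradient steps on all fully connected networks of bounded depth and polynomial width with a fixed polynomial activation. It also learns every Gaussian multi-index model with bounded labels and generative leap $k_*$, to any fixed accuracy, from $d^{\max(1,k_*/2)+\zeta}$ samples for any $\zeta>0$. The architecture uses a smooth activation such as the sigmoid or softplus, sparse connections between blocks, and an output layer fitted on the validation sample. The exponent in its size depends on $D$ and is large.

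***Keywords*** Deep learning · Random features · Ensembles · Low-degree polynomials

## 1 Introduction

Backpropagation tells each hidden unit how it should change in order to help the units above it. Deep regression ensembles [1] do without this signal. A DRE block draws Gaussian input weights, applies an activation, and runs a ridge regression on the label. Its prediction becomes an input to the next layer, whose blocks do the same. Nothing is ever revised.

The authors of [1] report that one DRE architecture keeps pace with separately tuned deep networks on simulated and real data. They call this *architecture universality* and leave its explanation open. It is surprising because each block is a kernel method, and kernel methods cannot efficiently learn even one neuron [3]. It is not clear what a stack of them can compute when every block aims at the same target.

A hint comes from Proposition 4 of [1] and the discussion around it. Linear combinations of ridge regressions with different penalties approximate every spectral shrinkage estimator. A sweep over one hyperparameter therefore spans a whole class of learning algorithms, most of which are not ridge regressions. We ask which algorithms are spanned when the sweep runs over the hyperparameters of a deep network.

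Our answer is that the span contains every rotation-invariant polynomial in the test point and the sample moments. Such polynomials are indexed by multigraphs, and shrinkage estimators correspond to paths. Theorem 1 obtains all multigraphs of size at most $D$ from a last hidden layer whose number of outputs depends only on $D$ and the activation. Because this number does not grow with the dimension or the sample size, a small validation sample suffices to find the best combination. This gives Theorem 2, a distribution-free oracle inequality with leading constant one.

Two consequences follow. First, one DRE is simultaneously as good as all fully connected networks of a given depth and polynomial activation trained by a bounded number of full-batch gradient steps. Their widths, initialization scales and learning rates may be polynomially large, so the comparison includes feature learning. Second, DRE attains the sample exponent that is conjectured to be optimal among efficient algorithms for every Gaussian multi-index model with bounded labels. We also show that the ensemble is needed: if the first layer is replaced by its infinite-width limit, Theorem 1 fails at every depth.

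These results concern a variant of the baseline in [1]. The activation is smooth, each block reads a subset of the previous layer, and the last regression is fitted on validation data. Section 3.2 lists all the differences. The network has polynomial size for fixed $D$, but it is far too large to be practical. We establish what myopic ridge regression can do, and we do not claim that the experiments in [1] work through the same mechanism.

## 2 Related Literature

Random feature regression was introduced in [2], and its limitations in high dimension are established in [3, 4]. The theory in [1] covers linear ensembles in a single layer. Fitting a combination of predictors on held-out data is stacking [5]. Networks of myopic learners that pass on predictions are also studied in [6], where the goal is to pool features held by different agents.

Layer-wise training is known to succeed on particular hierarchical models [7, 8], and forward spectral methods recover particular latent features [9]. On the other side, [10, 11] identify settings in which a backward signal supplies information that a simple forward pass misses. Each of these works fixes a class of targets. We instead fix a class of competing algorithms and allow the distribution to be arbitrary.

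The closest results in this respect are universality theorems for gradient descent. Abbe and Sandon [12] emulate any polynomial-time learner with a network whose initial weights encode it; see also [13]. Goel, Kakade, Kalai and Zhang [14] give one recurrent convolutional architecture that competes with all efficient learners of bounded description length. Its depth grows with the running time of the learner, and it uses weight sharing so that a random restart hits the right program. Our benchmark is limited to bounded degree. In return, the network has bounded depth, its input weights are independent centered Gaussians, a typical draw works, and its only training operation is ridge regression on the label. We know of no earlier universality theorem for such networks.

Low-degree polynomials are a standard proxy for efficient algorithms in high-dimensional statistics [15]. The description of invariant polynomials by multigraphs is classical [16], and [17] develops it for inference. For Gaussian multi-index models, Damian, Lee and Bruna [18] define the generative leap, prove a low-degree lower bound, and attain it with a purpose-built spectral estimator. A modified gradient method attains it for single-index models [19]. Our multi-index proof turns the estimator of [18] into a polynomial. What is new is that a generic architecture attains the exponent.

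Two further ideas are borrowed. Differentiating a network in its parameters to produce monomials goes back to approximation theory [20]. The use of random features to break symmetry, and the example in Proposition 2, have counterparts for graph neural networks [21].

## 3 Deep Regression Ensembles Methodology

The training sample is $(x_i,y_i)$, $i=1,\dots,n$, with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $|y_i|\le1$. Hidden blocks use the shifted labels $\tilde y_i=y_i-\bar y+1$, where $\bar y$ is the sample mean.

### 3.1 Anatomy of a Block

A block has a width $P$, a weight variance $\gamma>0$, a bias range $a>0$ and a penalty $\lambda>0$. Its input $h(x)$ is $x$ itself in the first layer. In later layers it is a specified subset of the outputs of the previous layer. The block draws independent features

$$
z_p(x)=\sigma\big(\omega_p^\top h(x)+b_p\big),\qquad \omega_p\sim N(0,\gamma I),\quad b_p\sim U(-a,a),\quad p=1,\dots,P. \tag{1}
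$$

With $Z=(z_p(x_i))\in\mathbb R^{n\times P}$, its output is

$$
z(x)^\top\Big(\lambda I+\tfrac1nZ^\top Z\Big)^{-1}\tfrac1nZ^\top\tilde y. \tag{2}
$$

Every hidden block uses the same training sample and the same labels. An *architecture* specifies the connections and hyperparameters. Its *size* is the total number of random features.

Let $H(x)\in\mathbb R^N$ collect the outputs of the last hidden layer. Given a validation sample $(x_i',y_i')$, $i=1,\dots,m$, the prediction is

$$
\hat f(x)=\operatorname{clip}_{[-1,1]}\big(\hat\beta^\top H(x)\big),\qquad
\hat\beta=\arg\min_\beta\ \frac1m\sum_{i=1}^m\big(y_i'-\beta^\top H(x_i')\big)^2+\lambda_*\|\beta\|^2. \tag{3}
$$

### 3.2 Comments

The baseline in [1] uses ReLU features, gives all blocks the same width and penalty grid, and lets each block read the whole previous layer. We use a smooth activation and let the input subset and hyperparameters vary by block. Block-specific kernels are proposed in Section 3.3 of [1]. As in Algorithm 1 of [1], we do not normalize hidden outputs.

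There are three further changes. We shift the labels, so that each block has a non-zero baseline output. We clip the final prediction. Finally, we fit the last regression on the validation sample, which [1] uses only to select its penalty.

## 4 Theoretical Results: Non-linear Ensembling

### 4.1 Data and Risk

Training, validation and test points are drawn independently from one distribution on $\{\|x\|\le1\}\times[-1,1]$. We write $Risk(f)=E[(y-f(x))^2]$, where the expectation is over the test point only.

Multiplying $\sigma$ by a constant only rescales the penalties, so an activation with $\sigma(0)\ne0$ can be normalized to $\sigma(0)=1$. Write $\sigma_j=\sigma^{(j)}(0)$ and

$$
\alpha=\sigma_1^2+\sigma_2,\qquad \mu=\sigma_1\sigma_3+\tfrac12(\sigma_2^2+\sigma_4),\qquad \nu=2\sigma_1\sigma_3+2\sigma_2^2,
$$

$$
\kappa_1=\mu+\tfrac12\alpha\sigma_2,\qquad \kappa_2=2\mu+\tfrac12\alpha\sigma_2,\qquad \kappa_3=2\mu+\nu+2\alpha^2.
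$$

**Assumption 1** *The activation is continuous, is infinitely differentiable near zero, and has $\sigma(0)=1$. The numbers $\sigma_1,\alpha,\kappa_1,\kappa_2,\kappa_3$ are non-zero.*

For the sigmoid $1+\tanh z$, these five numbers are $1,1,-2,-4,-6$. For the softplus $\log(1+e^z)/\log2$, they are approximately $0.72,0.88,0.13,0.11,1.76$. The assumption is unaffected by rescaling the argument, so it covers softplus functions arbitrarily close to ReLU. It does not cover ReLU itself.

### 4.2 Polynomial Learners

A *diagram* $G$ is a multigraph on vertices $0,1,\dots,v$, with loops allowed, in which some of the vertices $1,\dots,v$ are marked. Its size is $v$ plus the number of edges. Put $x_0=x$ and $i_0=0$, and define

$$
p_G(x)=\frac1{n^v}\sum_{i_1,\dots,i_v=1}^n\ \prod_{u\text{ marked}}y_{i_u}\prod_{\text{edges }uu'}\langle x_{i_u},x_{i_{u'}}\rangle . \tag{4}
$$

For example, with $\hat\Sigma=X^\top X/n$, the predictor $x^\top\hat\Sigma^jX^\top y/n$ is a path that starts at $0$ and ends at a marked vertex. Our benchmark class is

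$$
\mathcal P_D(B)=\Big\{\sum_{\operatorname{size}(G)\le D}c_G\,p_G\ :\ \sum_G|c_G|\le B\Big\},
$$

and we refer to $D$ as its degree.

Diagrams are the complete contractions of copies of $x$ and of the moment tensors $n^{-1}\sum_ix_i^{\otimes j}$ and $n^{-1}\sum_iy_ix_i^{\otimes j}$. By the first fundamental theorem for the orthogonal group [16], they span all rotation-invariant polynomials in these objects.

For binary labels, the restriction to moments costs nothing. A *Gram polynomial* is a polynomial in the variables $y_i$ and $\langle x_i,x_j\rangle$, where the inner products may involve $x_0$. Its *weight* is the sum of the absolute values of its coefficients. Every rotation-invariant polynomial in the data is a Gram polynomial [16].

**Proposition 1 (Binary Labels)** *Suppose the labels lie in $\{0,1\}$ or in $\{-1,1\}$. The average of a Gram polynomial of degree $D$ and weight $B$ over all orderings of the training sample belongs to $\mathcal P_{3D}(C_DB)$, where $C_D$ depends only on $D$.*

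By convexity, this averaging does not increase expected risk.

### 4.3 Main Results

#### 4.3.1 The Span of the Ensemble

**Theorem 1 (Span of the Ensemble)** *Let $\sigma$ satisfy Assumption 1, and suppose also that it is smooth and bounded on $\mathbb R$, with bounded derivatives of all orders. For every $D\ge1$ there are constants $N$ and $C$, depending only on $D$ and $\sigma$, with the following property.*

*For each $\varepsilon\in(0,1/2]$ there is an architecture with $O(\log(D+1))$ hidden layers, size at most $\varepsilon^{-C}$, and $N$ outputs in the last hidden layer. It does not depend on $n$, $d$ or the data. For every training sample and every diagram $G$ of size at most $D$, there is a vector $\beta_G$ with $\|\beta_G\|\le\varepsilon^{-C}$ such that*

$$
\sup_{\|x\|\le1}E\big[(\beta_G^\top H(x)-p_G(x))^2\big]\le\varepsilon^2 .
$$

*The expectation is over the random features. The vector $\beta_G$ does not depend on them, and depends on the sample only through $\bar y$.*

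The proof treats a block with small weight variance as a perturbation of the constant predictor. First-order terms give label-weighted averages, and changing the ridge penalty gives unweighted averages. Second-order terms give pointwise products. A single random feature shared by two branches gives an edge, because $E[(\omega^\top x)(\omega^\top x')]=\langle x,x'\rangle$ for standard Gaussian $\omega$. Myopic fitting mixes each of these operations with unwanted terms, and the main step is to cancel those terms exactly within the span of the ensemble.

**Theorem 2 (Architecture Universality)** *Let $\sigma$ satisfy Assumption 1. For every $D\ge1$ there is a constant $C=C(D,\sigma)$ with the following property. For all $B,n,m\ge1$ there are a penalty $\lambda_*$ and an architecture, with $O(\log(D+1))$ hidden layers and size at most $(B(n+m))^C$, such that in every dimension and for every distribution on $\{\|x\|\le1\}\times[-1,1]$,*

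$$
E\big[Risk(\hat f)\big]\le E\Big[\min_{f\in\mathcal P_D(B)}Risk(f)\Big]+\frac{C}{\sqrt m}. \tag{5}
$$

The minimum is inside the expectation. The competing polynomial may therefore be chosen with knowledge of both the distribution and the training sample. The bound $B$ affects the size of the network but not the statistical error. This matters because useful learners in high dimension have coefficients that grow as powers of $d$.

#### 4.3.2 Comparison With Backpropagation

Fix a depth, a polynomial activation and a number of steps $T$. For $W\ge2$, let $\mathcal N(W)$ consist of all training procedures of the following form.

- The network is fully connected, with the given depth and activation, and its hidden widths are at most $W$.
- First-layer weights are initialized as i.i.d. centered Gaussians with variance at most $W$. All other parameters are independent Gaussians whose means and variances are at most $W$ in absolute value.
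- All parameters are trained by $T$ steps of full-batch gradient descent on the squared loss. Learning rates are at most $W$ and may vary by layer and step.

**Corollary 1** *Let $\sigma$ satisfy Assumption 1. There is a $D$, depending only on the depth, the polynomial activation and $T$, such that the DRE of Theorem 2 with $B=W^D$ satisfies*

$$
E\big[Risk(\hat f)\big]\le\inf_{f\in\mathcal N(W)}E\big[Risk(f)\big]+\frac C{\sqrt m}
$$

*for every distribution on $\{\|x\|\le1\}\times[-1,1]$. The same bound holds if each competing network is replaced by its average over initializations.*

#### 4.3.3 Multi-Index Models

Fix a law for $(Z,Y)$ on $\mathbb R^r\times[-1,1]$, with $Z$ standard Gaussian and $r$ minimal. The data are $(z,y)$, where $z\sim N(0,I_d)$ and $y$ is drawn from the law of $Y$ given $Z=U^\top z$. The matrix $U\in\mathbb R^{d\times r}$ has orthonormal columns and is unknown. The network receives $x=z/(2\sqrt d)$, projected onto the unit ball if necessary.

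We recall the generative leap from [18]. Let $\mathbf h_l$ be the normalized Hermite tensor of order $l$. Start from $V_0=\{0\}$. Given a proper subspace $V_j$ of $\mathbb R^r$, let $l_j\ge1$ be the least order for which

$$
\Lambda_j=E\big[\mathbf h_{l_j}(Z_{V_j^\perp})\mid Y,Z_{V_j}\big]
$$

is not almost surely zero. Obtain $V_{j+1}$ by adding to $V_j$ the smallest subspace on which $\Lambda_j$ is almost surely supported. This process reaches $\mathbb R^r$ in $L\le r$ steps [18], and $k_*=\max_jl_j$.

**Corollary 2** *Let $\sigma$ satisfy Assumption 1. Fix a law as above and $\zeta,\epsilon>0$. There are constants $D$ and $c$ such that the DRE of Theorem 2 with*

$$
n=\big\lceil d^{\max(1,k_*/2)+\zeta}\big\rceil,\qquad m=d,\qquad B=d^c
$$

*satisfies*

$$
\limsup_{d\to\infty}\ \sup_U\ E\big[Risk(\hat f)\big]\le E\big[(Y-E[Y\mid Z])^2\big]+\epsilon .
$$

*Its depth is bounded and its size is polynomial in $d$. Any larger $D$ and $c$ also work.*

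For $n=O(d^{k_*/2-\zeta})$, it is shown in [18] that polynomials of degree $O(\log^2d)$ cannot weakly detect the hardest leap. Corollary 2 matches this exponent when $k_*\ge2$, and is nearly linear in $d$ when $k_*\le2$. Attaining it generally requires non-linear transformations of the label. DRE obtains their effect by reusing the training sample across layers, although every block minimizes a squared loss.

#### 4.3.4 The Role of Ensembling

The first layer in our construction consists of many blocks with one feature each. Very wide blocks cannot take their place.

**Proposition 2 (Ensembling Is Needed)** *Suppose each first-layer block is replaced by its infinite-width limit, which is kernel ridge regression with a rotation-invariant kernel. There are a training sample, two test points and a diagram $G$ of size five such that every function of the first-layer outputs differs from $p_G$ by at least $1/2304$ at one of the two points.*

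No choice of later layers can repair this loss. The randomness of individual ensemble members carries information that their infinite-width limits discard.

## 5 Conclusions

With a smooth activation, sparse connections and a validated output layer, myopic ridge regression on random features spans all bounded-degree invariant polynomials in the sample moments. One architecture therefore matches all of them on every bounded distribution, at polynomial cost. Three questions remain open: whether the same holds for ReLU, whether it holds when each block reads the entire previous layer, and whether a growing number of gradient steps can be matched with polynomial overhead.

## References

[1] A. Didisheim, B. Kelly, S. Malamud. Deep regression ensembles. arXiv:2203.05417, 2022.

[2] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.

[3] G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.

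[4] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.

[5] D. Wolpert. Stacked generalization. *Neural Networks*, 1992.

[6] M. Kearns, A. Roth, E. Ryu. Networked information aggregation via machine learning. SODA, 2026.

[7] A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.

[8] Y. Ren, Y. Dandi, F. Krzakala, J. D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.

[9] Y. Dandi, M. Vilucchio, L. Arnaboldi, H. Tabanelli, F. Krzakala. Deep learning as neural low-degree filtering. arXiv:2605.13612, 2026.

[10] Z. Allen-Zhu, Y. Li. Backward feature correction: How deep learning performs deep (hierarchical) learning. COLT, 2023.

[11] Y. Dandi, M. Vilucchio, H. Tabanelli, F. Krzakala. Neural LoFi with backward coupling. arXiv:2610.32849, 2026.

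[12] E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS, 2020.

[13] E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.

[14] S. Goel, S. Kakade, A. T. Kalai, C. Zhang. Recurrent convolutional neural networks learn succinct learning algorithms. arXiv:2209.00735, 2022.

[15] D. Kunisky, A. S. Wein, A. S. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636, 2019.

[16] H. Weyl. *The Classical Groups*. Princeton University Press, 1939.

[17] D. Kunisky, C. Moore, A. S. Wein. Tensor cumulants for statistical inference on invariant distributions. arXiv:2404.18735, 2024.

[18] A. Damian, J. D. Lee, J. Bruna. The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.

[19] S. Chen, B. Wu, M. Lu, Z. Yang, T. Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219, 2026.

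[20] M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.

[21] R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.

[22] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[23] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

## A Proofs

Until the proof of Theorem 2, $\sigma$ is as in Theorem 1. Fix the training sample and a test point $x_0$, and identify a function with its values at $x_0,\dots,x_n$. Define

$$
Af=\frac1n\sum_{i=1}^nf(x_i),\qquad \Pi f=\frac1n\sum_{i=1}^n\tilde y_if(x_i),\qquad S=I+\Pi .
$$

Both $A$ and $\Pi$ map functions to constants and leave constants unchanged. In particular, $S^{-1}=I-\Pi/2$.

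### A.1 Templates and Their Ideal Versions

For a block of width $P$, put

$$
k(x,x')=\frac{z(x)^\top z(x')}P,\qquad Kf=\frac1n\sum_{i=1}^nk(\cdot,x_i)f(x_i),\qquad \tau=\frac P\lambda,\qquad \rho=\frac\tau{1+\tau}.
$$

The output (2) equals $\rho\,o$, where

$$
o=(1+\tau)K(I+\tau K)^{-1}\tilde y. \tag{6}
$$

The value assigned to $\tilde y$ at $x_0$ plays no role. Formula (6) also makes sense at $\tau=0$.

In our networks, all parents of a given block have the same $\tau$. Dividing the block's weight variance by their $\rho^2$ is then equivalent to letting it read their rescaled outputs $o$. From now on, outputs and variances are meant in this rescaled sense.

Let $\tau_1=1/(2\sup\sigma^2)$ and $\eta\in[0,\tau_1]$. Every block has bias range $a=\eta$. It also has $\tau=\eta$, unless we call it *shifted*, in which case $\tau=\tau_1$. We use three kinds of blocks.

- A *narrow* block has one feature, reads $x$, and has weight variance $s^2$.
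- A *wide* block has $P$ features and variance $\gamma$. It reads either one block or two unshifted blocks. A wide block with one parent is called a *gate*.
- A *pooling* block has $P$ features and variance $\gamma/P$. It reads the outputs of $P$ independent copies of one subnetwork.

A *template* is a pooling block whose subnetwork has narrow blocks in its first layer, wide blocks in its other layers, and a single top block. Its parameter vector $\theta$ lists $\eta$ and the parameters $s,\gamma\in[0,1]$.

In the *ideal* template, narrow blocks are unchanged. Every other block uses (6) with the kernel

$$
k(x,x')=\mathcal K\big(\gamma\Gamma(x,x),\ \gamma\Gamma(x,x'),\ \gamma\Gamma(x',x'),\ \eta\big). \tag{7}
$$

Here $\mathcal K(p,q,p',\eta)=E[\sigma(u+b)\sigma(u'+b)]$, where $b\sim U(-\eta,\eta)$ and $(u,u')$ is centered Gaussian with variances $p,p'$ and covariance $q$. For a wide block with input $h$, we take $\Gamma(x,x')=h(x)^\top h(x')$. For the pooling block, we take $\Gamma(x,x')=E[o(x)o(x')]$, where $o$ is the output of the ideal subnetwork. The ideal template thus has a deterministic output $F(\theta)$ at $x_0$.

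**Lemma 1** *Fix a template. The function $F$ is smooth, and each of its derivatives is bounded uniformly in $\theta$, $n$, $d$ and the data. The output $o_P$ of the actual template satisfies $E[(o_P(x_0)-F(\theta))^2]\le C/P$, with the same uniformity.*

**Proof of Lemma 1.** Since $\tau|k|\le1/2$, formula (6) expands as

$$
o(x)=(1+\tau)\sum_{j\ge0}\frac{(-\tau)^j}{n^{j+1}}\sum_{i_0,\dots,i_j=1}^nk(x,x_{i_0})\,k(x_{i_0},x_{i_1})\cdots k(x_{i_{j-1}},x_{i_j})\,\tilde y_{i_j}. \tag{8}
$$

As $|\tilde y_i|\le3$, all outputs are bounded by a constant. Let $\|\cdot\|_p$ denote the $L^p$ norm over the random features, maximized over points or pairs of points.

We show by induction over layers that every $\theta$-derivative of every ideal kernel and output has bounded $\|\cdot\|_p$ for each finite $p$. For a narrow block, derivatives of the kernel are bounded by polynomials in two Gaussian variables of variance at most one.

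To pass from a kernel to its output, differentiate (8). A derivative of order $r$ of the $j$-th term has $O((j+1)^r)$ summands. Each has at most $r$ differentiated kernel factors, and the other factors contribute $O(2^{-j})$. Hölder's inequality gives a convergent bound.

To pass from outputs to the next kernel, use (7). Gaussian integration by parts expresses each derivative of $\mathcal K$ as an expectation of bounded derivatives of $\sigma$. Hence $\mathcal K$ is smooth with bounded derivatives, up to the boundary of the cone of covariance matrices. The chain rule completes the induction.

For the last claim, couple the actual and ideal subnetworks by giving them the same narrow blocks. Conditional on its inputs, an actual wide or pooling kernel is an average of $P$ independent bounded terms. It is therefore within $CP^{-1/2}$, in $\|\cdot\|_2$, of (7) evaluated at the actual $\Gamma$.

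Since outputs are bounded, the error in $\Gamma$ is at most a constant times the error in the parents. For the pooling block, averaging over $P$ independent copies adds $CP^{-1/2}$. Finally, $\mathcal K$ is Lipschitz, and telescoping the products in (8) bounds the output error by a constant times the kernel error. Induction over layers proves the claim. $\square$

### A.2 Realizable Operations

In this subsection and the next, blocks are ideal and $\eta=0$. A wide block with $\gamma=0$ has $K=A$, and so outputs the constant $1$ whatever its input.

A *circuit* of depth $\ell$ is a rooted tree of wide blocks with $r$ input slots, such that every path from a slot to the root contains $\ell$ blocks. Each block has its own variance parameter. Feed $1+t_jf_j$ into slot $j$, and expand the root's output at zero in the $t_j$ and the variances. Take the coefficient of a monomial that has degree exactly one in each $t_j$ and in the root's variance. This coefficient is an $r$-linear function of $(f_1,\dots,f_r)$.

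A multilinear map is *realizable at depth $\ell$* if it is a finite linear combination of such coefficients. The circuits, monomials and scalar multipliers must not depend on $n$, $d$ or the data.

These coefficients are unchanged if slot $j$ receives $1+t_jf_j+O(t_j^2)$. The root of any circuit has an output of this form, with its variance in the role of $t_j$ and with $f_j$ depending on the circuit's other parameters. By multilinearity, coefficients in those other parameters can then be extracted slot by slot. We obtain a *composition rule*: if $T$ is realizable at depth $\ell$, and $T_1,\dots,T_r$ are realizable at depth $\ell'$, then $T(T_1,\dots,T_r)$ is realizable at depth $\ell+\ell'$.

**Lemma 2** *Every map in $\operatorname{span}\{I,\Pi,A\}$ is realizable at every depth $\ell\ge2$. The pointwise product $(f,g)\mapsto fg$ is realizable at depth $7$.*

**Proof of Lemma 2.** Write $p=\Gamma(x,x)$, $p'=\Gamma(x',x')$ and $q=\Gamma(x,x')$. Taylor expansion of $\sigma$ gives

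$$
\begin{aligned}
k={}&1+\gamma\Big(\sigma_1^2q+\frac{\sigma_2}2(p+p')\Big)\\
&+\gamma^2\Big(\frac{\sigma_4}8(p^2+p'^2)+\frac{\sigma_1\sigma_3}2q(p+p')+\frac{\sigma_2^2}4(pp'+2q^2)\Big)+O(\gamma^3).
\end{aligned} \tag{9}
$$

*Linear maps.* An unshifted block has $o=K\tilde y$. An unshifted gate with input $1+g$ therefore outputs $1+\gamma\Phi(g)+O(\gamma^2)$, where

$$
\Phi(g)=\alpha+\alpha Sg+\sigma_1^2\,g\,\Pi g+\frac{\sigma_2}2S(g^2). \tag{10}
$$

Taking $g=tf$ realizes $\alpha S$ at depth one.

For a shifted gate, write $K=A+\gamma K_1+O(\gamma^2)$. Since $(I+\tau A)^{-1}=I-\rho A$, the coefficient of $\gamma$ in (6) is

$$
(1+\tau)(I-\rho A)K_1(\tilde y-\rho).
$$

On input $1+tf$, the coefficient of $t$ in the kernel of $K_1$ is $\alpha(f(x)+f(x'))$. The gate therefore realizes

$$
\alpha(1+\tau)(I-\rho A)\big((1-\rho)f+\Pi f-\rho Af\big)=\alpha(S-2\rho A)f .
$$

Here $\rho>0$, so both $S$ and $A$ are realizable at depth one.

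At depth two we obtain $S^2=I+3\Pi$, $AS=A+\Pi$ and $A^2=A$. These span the algebra $\operatorname{span}\{I,\Pi,A\}$. Since $S$ is invertible in this algebra, composing with $S$ gives the whole algebra at every larger depth.

*Products.* Feed $1+t_1f_1$ and $1+t_2f_2$ into an unshifted block with variance $\gamma$, and put $f=t_1f_1+t_2f_2$. Up to multiples of $t_1^2$ and $t_2^2$,

$$
p=2+2f(x),\qquad p'=2+2f(x'),\qquad q=2+f(x)+f(x').
$$

By (9), the output is

$$
1+\gamma\alpha(2+Sf)+\gamma^2\big(\mu S(f^2)+\nu f\,\Pi f+\text{terms affine in }f\big)+O(\gamma^3).
$$

Pass this through an unshifted gate. By (10), the part of $\Phi$ that has order $\gamma^2$ and is quadratic in $f$ is

$$
\Psi(f)=\alpha S\big(\mu S(f^2)+\nu f\,\Pi f\big)+\alpha^2\Big(\sigma_1^2(Sf)(\Pi Sf)+\frac{\sigma_2}2S\big((Sf)^2\big)\Big).
$$

The coefficient of $t_1t_2$ is

$$
J(f_1,f_2)=\Psi(f_1+f_2)-\Psi(f_1)-\Psi(f_2).
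$$

Placing an unshifted gate before each input gives a valid circuit. It shows that $(f_1,f_2)\mapsto J(Sf_1,Sf_2)$ is realizable at depth three.

Let $R=(\mu S+\tfrac12\alpha\sigma_2I)S$. If $\Pi f=0$ and $c$ is a constant, then $S(f+c)=f+2c$, and substitution gives

$$
\Psi(f+c)=\alpha R(f^2)+\alpha\kappa_3\,cf+2\alpha\kappa_3\,c^2 .
$$

The operator $R$ acts as $\kappa_1$ on $\ker\Pi$ and as $2\kappa_2$ on constants. By Assumption 1, it has an inverse in $\operatorname{span}\{I,\Pi\}$. Writing $f^\circ=f-\Pi f$, we conclude that for all $f$ and $g$,

$$
fg=\frac{R^{-1}J(f^\circ,g^\circ)}{2\alpha}+\frac{J(f^\circ,\Pi g)+J(\Pi f,g^\circ)}{\alpha\kappa_3}+\frac{J(\Pi f,\Pi g)}{4\alpha\kappa_3}.
$$

Each term is obtained from $J(S\,\cdot,S\,\cdot)$ by composing its inputs and its output with maps in $\operatorname{span}\{I,\Pi\}$. Each is therefore realizable at depth $2+3+2=7$. $\square$

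### A.3 Diagrams

Let $\tilde p_G$ denote (4) with $\tilde y$ in place of $y$.

**Lemma 3** *For every diagram $G$ of size at most $D$, the value $\tilde p_G(x_0)$ is a finite linear combination of derivatives at $\theta=0$ of ideal template outputs. The templates, derivatives and multipliers do not depend on $n$, $d$ or the data. All templates have the same depth, which is $O(\log(D+1))$.*

**Proof of Lemma 3.** An isolated vertex contributes a factor of one and can be ignored. If there are no edges, then $\tilde p_G=1$, which equals $F(0)$ for any template.

Otherwise, give each edge two half-edges, and assign a function $f_b$ to each half-edge $b$. Let $A_u=\Pi$ if $u$ is marked and $A_u=A$ otherwise. Define the multilinear map

$$
T_G\big((f_b)\big)=\prod_{b\text{ at }0}f_b\ \cdot\ \prod_{u\ge1}A_u\Big(\prod_{b\text{ at }u}f_b\Big).
$$

For each edge $e$, let $\xi_e(x)=w_e^\top x$, with independent $w_e\sim N(0,I_d)$. Since $E[\xi_e(x)\xi_e(x')]=\langle x,x'\rangle$, assigning $\xi_e$ to both halves of $e$ gives

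$$
E\big[T_G\big((\xi_e,\xi_e)_e\big)\big]=\tilde p_G . \tag{11}
$$

Set $T=S^{-1}T_G(S^{-2}\,\cdot,\dots,S^{-2}\,\cdot)$. Compute the products by balanced binary trees, and pad short branches with the identity. Lemma 2 and the composition rule show that $T$ is realizable at a depth $O(\log(D+1))$, which can be taken the same for all $G$.

We turn each circuit in the realization of $T$ into templates. Feed slot $b$ from a new unshifted gate with variance $t_b$. For each edge $e$, there are two wirings. In the *shared* wiring, its two gates read the same narrow block. In the *split* wiring, they read two independent narrow blocks. In both, the narrow blocks have parameter $s_e$.

A narrow block with Gaussian linear form $\xi$ outputs

$$
\sigma(s_e\xi)\,\Pi\sigma(s_e\xi)=1+s_e\sigma_1S\xi+O(s_e^2).
$$

By (10), a gate that reads it outputs $1+t_bg_b+O(t_b^2)$, where

$$
g_b=\alpha+s_e\,\alpha\sigma_1S^2\xi+s_e^2\,g^{(2)}(\xi)+O(s_e^3)
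$$

for a fixed quadratic map $g^{(2)}$.

Let $b,b'$ be the halves of $e$, and consider the expected coefficient of $s_e^2$ in $g_b\otimes g_{b'}$. The terms involving $g^{(2)}$ have the same mean in both wirings. The product of the two linear terms has mean zero in the split wiring. Shared minus split therefore equals

$$
\alpha^2\sigma_1^2\,E\big[S^2\xi_e\otimes S^2\xi_e\big]. \tag{12}
$$

Now sum over all choices of wirings, with a factor $-1$ for each split edge. Different edges use independent narrow blocks, and $T$ is multilinear. By (11) and (12), the signed sum of the coefficients of $\prod_es_e^2$ in $E[T((g_b))]$ is

$$
(\alpha\sigma_1)^{2e(G)}\,S^{-1}\tilde p_G ,
$$

where $e(G)$ is the number of edges.

It remains to add the pooling block. If the root of the circuit outputs $1+\gamma_0g+O(\gamma_0^2)$, the pooling block has

$$
\Gamma(x,x')=1+\gamma_0\big(E[g(x)]+E[g(x')]\big)+O(\gamma_0^2).
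$$

By (9), if its variance is $\gamma$, the coefficient of $\gamma\gamma_0$ in its output is $\alpha S\,E[g]$. It thus takes the expectation and applies $\alpha S$. The resulting combination of Taylor coefficients is $\alpha(\alpha\sigma_1)^{2e(G)}\tilde p_G$, a non-zero multiple of $\tilde p_G$. $\square$

### A.4 Proofs of the Main Results

**Proof of Theorem 1.** Take the finitely many templates that Lemma 3 supplies for diagrams of size at most $D$. Let $r_*$ bound the orders of the derivatives used. None of these derivatives is in $\eta$.

For small $\delta>0$, replace each derivative by the corresponding forward difference quotient with step $\delta$, based at $\theta=(\delta,\dots,\delta)$. By Lemma 1, the error is $O(\delta)$. The quotients use a bounded number of parameter vectors, all with strictly positive entries of order $\delta$. Their coefficients are $O(\delta^{-r_*})$.

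Place one actual template for each required pair of template and parameter vector side by side. This is a DRE whose last hidden layer has a bounded number $N$ of blocks. Choose $P=\lceil\delta^{-2r_*-2}\rceil$. By Lemma 1, using actual outputs in the quotients adds an $L^2$ error of $O(\delta^{-r_*}P^{-1/2})=O(\delta)$. Converting rescaled outputs to the true outputs (2) multiplies the coefficients by $(1+\delta)/\delta$. The size is $O(P^2)$.

Finally, $y_i=\tilde y_i+(\bar y-1)$ and $|\bar y-1|\le2$. Expanding at each marked vertex writes $p_G$ as a combination of diagrams $\tilde p_{G'}$ of the same size, with coefficients of total absolute value at most $3^D$. Take $\delta=c\varepsilon$ with $c$ small, and then take $C$ large. $\square$

**Proof of Theorem 2.** First suppose that $\sigma$ is as in Theorem 1. Apply that theorem with $\varepsilon=1/(B(n+m))$, and call its exponent $C_1$. Set $\lambda_*=\varepsilon^{2C_1+3}$.

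Condition on the training sample, and let $f=\sum c_Gp_G$ minimize the risk over $\mathcal P_D(B)$. Since $0$ is in the class, $Risk(f)\le1$. Put $\beta=\sum c_G\beta_G$. Then $\lambda_*\|\beta\|^2\le1/m$. Minkowski's inequality gives

$$
E\big[Risk(\beta^\top H)\big]\le\big(Risk(f)^{1/2}+B\varepsilon\big)^2\le Risk(f)+3/m .
$$

Now condition on the random features as well. Clipping can only reduce the validation loss. By (3), the validation loss of $\hat f$ is therefore at most that of $\beta^\top H$, plus $1/m$. The validation loss of $\beta^\top H$ has mean $Risk(\beta^\top H)$.

Clipped linear functions of $H$ form a uniformly bounded class of pseudo-dimension at most $N$. For such a class, the expected supremum of the difference between risk and validation loss is $O(\sqrt{N/m})$. This follows from the covering bound and maximal inequality in [22, Theorems 2.6.7 and 2.14.1], since the squared loss is Lipschitz on bounded intervals. Combining these estimates proves (5).

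For a general $\sigma$, choose a smooth compactly supported $\sigma^\circ$ that agrees with $\sigma$ on an interval $[-r_0,r_0]$. Use the architecture built for $\sigma^\circ$, with $\delta\le r_0/2$. In that network, each preactivation is a conditionally Gaussian variable of variance $O(\varepsilon)$, plus a bias of size at most $\delta$. The probability that any preactivation leaves $[-r_0,r_0]$, at any training, validation or test point, is at most

$$
2(n+m+1)\,\varepsilon^{-C_1}e^{-c/\varepsilon}=O(\varepsilon).
$$

Outside this event, the networks with activations $\sigma$ and $\sigma^\circ$ make the same prediction. The clipped loss is at most $4$, so (5) still holds. $\square$

**Proof of Proposition 1.** A monomial of degree at most $D$ involves $v\le2D$ distinct training indices and at most $D$ inner products. Its average over orderings is its average over injective assignments of these indices.

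By inclusion–exclusion over partitions of the $v$ indices, this is a linear combination of averages over unrestricted assignments, with some vertices merged. The coefficients are bounded in terms of $D$, because $n^v/(n(n-1)\cdots(n-v+1))\le v^v/v!$. Each resulting average has the form (4) and size at most $3D$, except that a vertex may carry a higher power of its label. For binary labels, every such power equals $y_i$ or $1$. $\square$

**Proof of Proposition 2.** Let $x_1,\dots,x_6\in\mathbb R^6\subset\mathbb R^7$ have Gram matrix $I+\mathsf C/4$, where $\mathsf C$ is the adjacency matrix of a six-cycle. This matrix has unit diagonal and eigenvalues at least $1/2$. Give all six points the same label.

Choose $x$ to have inner product $1/4$ with $x_1,x_2$, and zero with the other training points. Choose $x'$ in the same way, using $x_1,x_4$. Their components in $\mathbb R^6$ have squared norm at most $1/4$, so the seventh coordinate can be used to make both unit vectors.

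For a rotation-invariant kernel, cyclic symmetry makes all six dual coefficients of kernel ridge regression equal. The two test points have the same norm and the same multiset of inner products with the sample. Hence every first-layer block takes the same value at $x$ and $x'$.

Let $G$ be the unmarked triangle on $\{0,1,2\}$. Then

$$
p_G(x)-p_G(x')=\frac1{36}\cdot\frac1{16}\cdot2\cdot\frac14=\frac1{1152},
$$

and the claim follows. $\square$

## B Benchmark Algorithms

To prove the corollaries, it suffices to exhibit good predictors in $\mathcal P_D(B)$. These predictors are used only in the analysis.

### B.1 Gradient Descent

**Proof of Corollary 1.** Call an expression *admissible* if it is built from

- the inner products $\langle x_i,x_{i'}\rangle$,
- the initial first-layer projections $\langle w_j,x_i\rangle$,
- the other initial parameters, and the learning rates,

by a bounded number of the following operations: addition, multiplication, multiplication by a fixed constant, summation over a layer of neurons, and the averages $n^{-1}\sum_i(\cdot)$ and $n^{-1}\sum_iy_i(\cdot)$. Fixed constants are also admissible.

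The gradient of the squared loss is $2n^{-1}\sum_i(f(x_i)-y_i)\nabla f(x_i)$, which uses only these two averages. For a first-layer weight vector, $\nabla f(x_i)$ is a scalar multiple of $x_i$. Its inner product with any input is therefore that scalar times a Gram entry.

By induction over the $T$ steps, all first-layer projections and all remaining parameters stay admissible. So does the final prediction.

Expand this prediction, giving each empirical average its own index. The result has bounded degree, its coefficients have total absolute value $W^{O(1)}$, and each index carries its label at most once. Take the expectation over the initialization. By Isserlis' formula, a product of initial projections becomes a sum of products of Gram entries, with total coefficient $W^{O(1)}$. Moments of the other parameters are also $W^{O(1)}$.

The averaged prediction thus belongs to $\mathcal P_D(W^D)$ for a suitable $D$. By Jensen's inequality, its risk is at most the expected risk of one trained network. Apply Theorem 2. $\square$

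### B.2 Multi-Index Estimation

**Proof of Corollary 2.** Steps 1 and 2 analyze a split-sample version of the estimator in [18], with a polynomial kernel. Steps 3 and 4 convert it into an element of $\mathcal P_D(d^c)$.

Constants may depend on the law of $(Z,Y)$, on $\zeta$ and on $\epsilon$, but not on $d$ or $U$. Unmarked matrix norms are operator norms. We write $X\prec b$ if, for all $c,C>0$, we have $\Pr(|X|>d^cb)\le d^{-C}$ for large $d$. Split the training sample into $2L+1$ batches of size $\lfloor n/(2L+1)\rfloor$.

*Step 1: population matrices.* Let $Q_j$ be the orthogonal projector onto $UV_j$, and fix a large integer $q$. For a projector $Q$ of the same rank as $Q_j$, let $O$ be a matrix whose columns are an orthonormal basis of its range. Let $\psi_a(y,O^\top z)$ be the monomials of degree at most $q$, scaled so that

$$
\sum_a\psi_a(y,O^\top z)\,\psi_a(y',O^\top z')=(1+yy'+z^\top Qz')^q. \tag{13}
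$$

Write $l=l_j$, and let $\phi(z)$ be $(I-Q)^{\otimes l}\mathbf h_l(z)$, reshaped as a $d\times d^{l-1}$ matrix. Define

$$
T_a=E[\psi_a\phi],\qquad M_j(Q)=Q+\sum_aT_aT_a^\top .
$$

By (13), $M_j(Q)$ does not depend on the choice of $O$.

At $Q=Q_j$, the matrix $T_a$ is the unfolding of $E[\psi_a\Lambda_j]$, embedded by $U$. The law of $(Y,Z_{V_j})$ has an exponential moment, so polynomials are dense in its $L^2$ space. Hence a vector is orthogonal to the columns of every $T_a$, for every $q$, exactly when its contraction with the embedded $\Lambda_j$ vanishes almost surely.

By finite dimensionality, a fixed $q$ suffices to make the range of $M_j(Q_j)$ equal to $UV_{j+1}$ for all $j$. The non-zero eigenvalues of this matrix do not depend on $d$ or $U$. Enlarge $q$ so that $E[Y\mid Z]$ is also within $\sqrt\epsilon$, in $L^2$, of a polynomial of degree $q$.

Bessel's inequality gives $\|E[g\,\mathbf h_l(z)]\|_F\le\|g\|_{L^2}$. Nearby projectors have nearby orthonormal bases, and $\psi_a$ is Lipschitz in $O$ as an element of $L^2$. Therefore

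$$
\|T_a\|_F\le C,\qquad \|M_j(Q)-M_j(Q_j)\|\le C\|Q-Q_j\|. \tag{14}
$$

*Step 2: estimation.* Let $\hat T_a$ and $\hat T_a'$ be the averages of $\psi_a\phi$ over two fresh batches. We claim that, uniformly over deterministic $Q$ and deterministic matrices $\Theta$ with polynomially many columns,

$$
\|(\hat T_a-T_a)\Theta\|\prec\frac{\|\Theta\|_F+\sqrt d\,\|\Theta\|}{\sqrt n}. \tag{15}
$$

To see this, put $X=\psi_a\phi\,\Theta$. Hermite orthogonality gives $E[(u^\top\phi v)^2]\le\|u\|^2\|v\|^2$, and $\psi_a$ has bounded moments of every order. Cauchy–Schwarz and Gaussian hypercontractivity then give

$$
\|E[XX^\top]\|\le C\|\Theta\|_F^2,\qquad \|E[X^\top X]\|\le Cd\|\Theta\|^2,\qquad \big(E\|X\|_F^p\big)^{1/p}\le C_p\sqrt d\,\|\Theta\|_F .
$$

By the last bound, truncation at $\|X\|_F\le d^{c+1/2}\|\Theta\|_F$ has a superpolynomially small effect, for any $c>0$.

The matrix Bernstein inequality [23, Theorem 1.6] states that a sum of independent centered $d_1\times d_2$ matrices, each of norm at most $b$, exceeds $t$ in norm with probability at most $(d_1+d_2)\exp(-t^2/(2v+2bt/3))$. Here $v$ is the larger norm of the two summed second-moment matrices. Applying it yields the right side of (15) plus $\sqrt d\,\|\Theta\|_F/n$. Since $n\ge d$, this proves (15).

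Taking $\Theta=I$ gives

$$
\|\hat T_a'\|\prec1+\frac{d^{(l-1)/2}+\sqrt d}{\sqrt n}.
$$

Next write

$$
\hat T_a\hat T_a'^\top-T_aT_a^\top=(\hat T_a-T_a)\hat T_a'^\top+T_a(\hat T_a'-T_a)^\top .
$$

Apply (15) to the first term, conditionally on $\hat T_a'$, and to the transpose of the second. In both cases $\Theta$ has $d$ columns, so $\|\Theta\|_F\le\sqrt d\,\|\Theta\|$. We obtain

$$
\|\hat T_a\hat T_a'^\top-T_aT_a^\top\|\prec\sqrt{d/n}+d^{l/2}/n\prec d^{-\zeta/2}. \tag{16}
$$

Define

$$
\hat M_j(Q)=Q+\frac12\sum_a\big(\hat T_a\hat T_a'^\top+\hat T_a'\hat T_a^\top\big).
$$

Starting from $\tilde Q_0=0$, let $\tilde Q_{j+1}$ project onto the top $\dim V_{j+1}$ eigenvectors of $\hat M_j(\tilde Q_j)$. Each stage uses fresh batches. Induction using (14), (16) and the Davis–Kahan theorem gives

$$
\|\hat M_j(\tilde Q_j)-M_j(Q_j)\|\prec d^{-\zeta/2},\qquad \|\tilde Q_{j+1}-Q_{j+1}\|\prec d^{-\zeta/2}. \tag{17}
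$$

For a projector $Q=OO^\top$ of rank $r$, let $f(Q;z)$ be the average over the last batch of

$$
y_i\sum_{l=0}^q\big\langle\mathbf h_l(O^\top z_i),\mathbf h_l(O^\top z)\big\rangle .
$$

Its mean is the $L^2$ projection of $E[y\mid z]$ onto polynomials of degree at most $q$ in $O^\top z$. Its integrated variance is $O(1/n)$. By (17) and the choice of $q$,

$$
E\big[(y-f(\tilde Q_L;z))^2\big]\le E\big[(Y-E[Y\mid Z])^2\big]+\epsilon+o(1). \tag{18}
$$

*Step 3: replacing eigenvectors by polynomials.* A Hermite tensor is a sum of symmetrized products of its argument and the identity. Thus $\phi(z)\phi(z')^\top$ is a combination of $I-Q$ and the outer products of $(I-Q)z$ and $(I-Q)z'$. Its coefficients are polynomials in $d$ and the inner products of these two vectors.

Together with (13), this expresses $\hat M_j(Q)$ by a formula that is polynomial in $Q$ and the data. Likewise, $f(Q;z)$ is a polynomial in the labels and in $z^\top Qz$, $z^\top Qz_i$ and $z_i^\top Qz_i$. Use these formulas to define both objects for all symmetric $Q$. When all inputs have norm at most $2\sqrt d$, both are $d^{C_2}$-Lipschitz on $\{\|Q\|\le2\}$, for a constant $C_2$.

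Fix an integer $N_1$. By Hermite interpolation, choose a polynomial $g_j$ that equals $0$ at zero and $1$ at each non-zero eigenvalue of $M_j(Q_j)$, and whose first $N_1$ derivatives vanish at all these points. Define

$$
\hat Q_0=0,\qquad \hat Q_{j+1}=g_j\big(\hat M_j(\hat Q_j)\big).
$$

By (17),

$$
\big\|g_j(\hat M_j(\tilde Q_j))-\tilde Q_{j+1}\big\|\prec d^{-\zeta N_1/2}.
$$

A fixed polynomial is Lipschitz on matrices of bounded norm, with a constant independent of dimension. If $N_1$ is large enough, induction therefore gives $\|\hat Q_j-\tilde Q_j\|\prec d^{\,jC_2-\zeta N_1/2}$, and

$$
\sup_{\|z\|\le2\sqrt d}\big|f(\hat Q_L;z)-f(\tilde Q_L;z)\big|\prec d^{-1}.
$$

Each $\hat Q_j$ is a combination of $I$ and the matrices $z_iz_{i'}^\top$, with Gram polynomials as coefficients. After substituting $z=2\sqrt d\,x$, the predictor $f(\hat Q_L;z)$ is thus a Gram polynomial of bounded degree and weight $d^{O(1)}$.

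On the unit ball, a Gram polynomial is bounded by its weight. Events of superpolynomially small probability therefore contribute $o(1)$ to its expected risk. This includes the event that some input is changed by projection onto the ball. Hence this Gram polynomial satisfies the risk bound (18). So does its average over orderings of the sample.

*Step 4: removing powers of the labels.* By the proof of Proposition 1, that average is a combination of diagrams of bounded size in which vertices carry bounded powers of their labels. The total weight is $d^{O(1)}$.

Fix an integer $N_2$. Let $\pi$ be the Taylor polynomial of degree $N_2$ of $t^{-N_2}$ at $t=1$, and set

$$
\Delta_{ij}=\big(4\langle x_i,x_j\rangle\big)^{N_2}\,\pi\big(4\|x_i\|^2\big).
$$

Gaussian concentration gives $|4\langle x_i,x_j\rangle-\mathbf 1_{i=j}|\prec d^{-1/2}$, uniformly in $i$ and $j$. Consequently,

$$
\max_i\Big|\sum_{j=1}^n\Delta_{ij}y_j-y_i\Big|\prec n\,d^{-N_2/2}.
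$$

In each diagram, replace every factor $y_i$ by $\sum_j\Delta_{ij}y_j$, using a new index $j$ each time. Every vertex now carries its label at most once. The result belongs to $\mathcal P_D(d^c)$ for some constants $D$ and $c$.

For $N_2$ large enough, this replacement changes the predictor by an amount $\prec d^{-1}$, uniformly on the unit ball. The exceptional events again contribute $o(1)$, so the new predictor satisfies (18). Theorem 2 with $m=d$ completes the proof. $\square$
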